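\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\1{\boldsymbol{1}}
\def\0{\boldsymbol{0}}
\newcommand{\mc}{\mathcal}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gOR}{\mathsf{OR}}
\newcommand{\gAND}{\mathsf{AND}}
\newcommand{\gSENS}{\mathsf{SENS}}
\newcommand{\gEDGE}{\mathsf{EDGE}}

\begin{document}
\title{A Sharp Dichotomy for the Persistence of Innovation Adoption on Multilayer Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when an innovation can sustain itself in the discrete-time adoption-opinion model of Alutto, Xu, Dabbene, Ishii and Ravazzi. One explicit inequality between the rates and the opinion of a community separates two regimes. If every community satisfies it over its range of opinions, then adoption dies out from all initial states if and only if there is no adoption-diffused equilibrium, and the greatest equilibrium is the exact ceiling for long-run adoption. The inequality cannot be weakened. Any community that violates it, by any margin, can be placed in a specially constructed network whose other members all satisfy it, with the following outcome. The adoption-free equilibrium is locally stable and is the only equilibrium, and yet seeding one community once brings the long-run average adoption as close to one as prescribed. For fixed rational parameters of the violating community, deciding global extinction on networks of this kind is PSPACE-hard.
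\end{abstract}

\section{Introduction}
Support for a new technology is usually temporary, so a basic question about its diffusion \cite{Rogers} is whether adoption can last without it. In epidemic-type models this question is traditionally answered by looking at equilibria. For the network SIS model \cite{LY} and the network SIRS model \cite{GC} that method is exact: the contagion dies out from every initial state precisely when there is no endemic equilibrium.

Opinions complicate the picture, because adoption improves opinions and better opinions speed up adoption. Building on \cite{XI,FJ}, Alutto \emph{et al.}~\cite{source,conf} coupled a Susceptible-Adopter-Dissatisfied process with Friedkin--Johnsen opinions, and designed predictive controllers that steer it to an equilibrium. They give two spectral tests. One, evaluated at the best possible opinions, guarantees extinction. The other, evaluated at the worst possible opinions, guarantees that the adoption-free state is unstable. Neither applies in between, where a small seed fails but a large campaign might succeed. For related models with competing technologies, sufficient conditions for convergence are known under weak opinion feedback \cite{MATE}. Waves of adoption are known in two-stage contagion models, where they bifurcate from a positive equilibrium \cite{Katriel,Munoz}. To our knowledge, it was not known whether the equilibria of the model of \cite{source} determine persistence, or whether any tractable test does.

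This paper shows that the answer is governed by the inequality
\begin{equation}\label{eq:damped}
\delta\le\theta(1-x)+x\big(\sqrt\gamma-\sqrt\beta\big)_+^2 .
\end{equation}
Here $x$ is the opinion of a community, and $\beta,\delta,\theta,\gamma$ are its rates of adoption, abandonment, spontaneous rejection and recovery from dissatisfaction (Section~\ref{sec:model}). First, if all communities satisfy \eqref{eq:damped} over their opinion ranges, we obtain a necessary and sufficient condition for extinction and the exact ceiling for long-run adoption (Section~\ref{sec:damped}). Second, we prove a converse for every admissible choice of rates and positive opinion that violates \eqref{eq:damped} (Section~\ref{sec:converse}). In a suitable network, one such community is enough for permanent and nearly complete adoption without any adoption-diffused equilibrium. If its parameters are rational, it is also enough to make global extinction PSPACE-hard to decide. Third, we draw consequences for temporary campaigns and for equilibrium-based control (Section~\ref{sec:control}).

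The first part follows the approach of Angeli and Sontag \cite{AS}, who analyze feedback loops through steady-state responses, and uses external positivity \cite{FR}. A monotone fixed-point description of equilibria appears for the SIRS model in \cite{GC}. The second part borrows the ideas of circulating pulses and logic in excitable media \cite{GH,TS}, and the dual-rail encoding of monotone circuits \cite{Gold}. Hardness results for other stability problems are surveyed in \cite{BT}. Two difficulties are specific to our setting. The only available non-monotone effect is one arbitrarily small overshoot. Moreover, global extinction concerns all initial states, including those that encode no Boolean value.

\smallskip
{\it Notation:} We write $y_+=\max\{y,0\}$ and use $\rho(\cdot)$ for the spectral radius. The vectors of ones and zeros are $\1$ and $\0$. Inequalities (also strict ones), suprema and limits of vectors are entrywise. Time intervals consist of integers.

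\section{Model Description}\label{sec:model}
\subsection{Coupled adoption-opinion model}
Community $i\in\{1,\dots,n\}$ has fractions $a_i$ of adopters, $d_i$ of dissatisfied individuals and $s_i=1-a_i-d_i$ of susceptibles, and an opinion $x_i\in[0,1]$. The physical and social layers have nonnegative weight matrices $W$ and $\tilde W$. We call $p_i=(Wa)_i$ the \emph{exposure} of $i$, and say that $i$ \emph{observes} $j$ if $W_{ij}>0$. With $^+$ marking the next time step, the model of \cite{source} is
\begin{equation}\label{eq:model}
\begin{aligned}
a_i^+&=(1-\delta_i)a_i+\beta_ix_ip_is_i,\\
d_i^+&=(1-\gamma_ix_i)d_i+\theta_i(1-x_i)s_i+\delta_ia_i,\\
x_i^+&=\alpha_ix_i^0+\lambda_i(\tilde Wx)_i+\xi_ip_i .
\end{aligned}
\end{equation}
The weights $\alpha_i,\lambda_i,\xi_i\ge0$ sum to one, and $x^0\in[0,1]^n$ collects the predispositions. Let $\Delta=\diag(\delta)$, $\Lambda=\diag(\lambda)$ and $\Xi=\diag(\xi)$. We keep the hypotheses of \cite{source}.

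\begin{assumption}\label{ass}
(i) $W$ and $\tilde W$ are row-stochastic and $W$ is irreducible. Every $i$ has $\lambda_i>0$ and a path in the social layer to some $j$ with $\alpha_jx_j^0>0$.
(ii) $\beta_i,\gamma_i,\theta_i\in(0,1)$, $\delta_i\in(0,1]$, $\gamma_i+\theta_i<1$ and $\beta_i+\theta_i<1$.
\end{assumption}

Then the compact set $\mc Z=\{(a,d,x)\in[0,1]^{3n}:a+d\le\1\}$ is forward invariant and $\rho(\Lambda\tilde W)<1$ \cite{source}. Define
\[
\mc X(a)=(I-\Lambda\tilde W)^{-1}\big((I-\Lambda-\Xi)x^0+\Xi Wa\big),
\]
and the extreme opinions $x^*=\mc X(\0)>\0$ and $x^\diamond=\mc X(\1)$. Stability refers to all of $\mc Z$, with $x^0$ fixed. In \cite{source} trajectories start with $x(0)=x^0$. The persistent trajectories of Theorem~\ref{th:converse} also do, and Corollary~\ref{cor} covers such trajectories.

A trajectory in $\mc Z$ is \emph{complete} if it is defined for all $t\in\mathbb Z$. Every $\omega$-limit set is a union of complete trajectories. A complete trajectory with constant $a$ is an equilibrium, since $x$ and then $d$ obey stable linear recursions. If an equilibrium is the only complete trajectory, the nested images of $\mc Z$ shrink to it, so it is globally asymptotically stable (GAS).

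\subsection{Equilibria}
Consider one community with constant exposure $P\in[0,1]$ and opinion $X\in(0,1]$, and put
\begin{equation}\label{eq:rates}
k=\beta XP,\quad g=\gamma X,\quad h=\theta(1-X),\quad q=\delta-h .
\end{equation}
Its only equilibrium is
\[
a^\circ=H(P,X):=\frac{kg}{k(g+\delta)+\delta(g+h)},\quad
d^\circ=\frac{h+qa^\circ}{g+h}.
\]
For $P>0$ we have $1/H=1+\delta/g+\delta/k+\delta h/(kg)$, so $H$ is nondecreasing in both arguments and $H<1$.

The equilibria of \eqref{eq:model} thus correspond to the fixed points of the continuous order-preserving map
\[
\mc H_i(a)=H_i\big((Wa)_i,\mc X_i(a)\big).
\]
The fixed point $\0$ gives the \emph{adoption-free equilibrium} (AFE). By irreducibility every other fixed point is positive, and gives an \emph{adoption-diffused equilibrium} (ADE). The iterates $\mc H^j(\1)$ decrease to a fixed point $\bar a$, and
\begin{equation}\label{eq:sub}
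a\le\mc H(a)\quad\Longrightarrow\quad a\le\bar a .
\end{equation}
We call the corresponding state $(\bar a,\bar d,\bar x)$ the \emph{greatest equilibrium}. An ADE exists if and only if $\bar a\ne\0$.

The tests of \cite{source} use $M(x)=I-\Delta+\Delta R(x)W$, where $R(x)=\diag(\partial_PH_i(0,x_i))$. The AFE is locally exponentially stable if $\rho(M(x^*))<1$, unstable if $\rho(M(x^*))>1$, and GAS if $\rho(M(x^\diamond))<1$.

\begin{definition}
Community $i$ is \emph{damped} if its rates satisfy \eqref{eq:damped} for all $x\in[x_i^*,x_i^\diamond]$.
\end{definition}

Since \eqref{eq:damped} is affine in $x$, only the endpoints need to be checked. The inequality holds when adopters become dissatisfied no faster than susceptibles do, and fast recovery from dissatisfaction provides an extra allowance.

\section{Equilibrium and Stability Analysis}\label{sec:damped}
In this section we show that, in a network of damped communities, the equilibria decide whether adoption can persist. The reason is that a damped community never overshoots its steady-state response.

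\begin{lemma}\label{lem:comp}
Let \eqref{eq:damped} hold at $X\in(0,1]$. Consider a solution of one community defined for all $t\le t_0$. If $p(t)\le P$ and $x(t)\le X$ for all $t<t_0$, then $a(t_0)\le H(P,X)$. The same holds with these three inequalities reversed.
\end{lemma}
\begin{proof}
We may assume $P>0$, as the case $P=0$ follows by continuity or is trivial. In the notation \eqref{eq:rates}, the deviation $(\hat a,\hat d)=(a-a^\circ,d-d^\circ)$ satisfies exactly
\begin{equation}\label{eq:A}
\begin{bmatrix}\hat a\\ \hat d\end{bmatrix}^+\!
=A\begin{bmatrix}\hat a\\ \hat d\end{bmatrix}
+\begin{bmatrix}\phi_1\\-\phi_2\end{bmatrix},\quad
A=\begin{bmatrix}1{-}\delta{-}k&-k\\ q&1{-}g{-}h\end{bmatrix},
\end{equation}
where $\phi_1=\beta(xp-XP)s$ and $\phi_2=(x-X)(\gamma d+\theta s)$. Under the constant inputs $(P,X)$, the vector $(s,a,d)$ evolves as the law of an irreducible aperiodic Markov chain. Hence $\rho(A)<1$.

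Put $\eta=\sqrt{q_+/k}$ and $z=(\hat a,\eta\hat a-\hat d)^\top$. Then
\begin{equation}\label{eq:z}
z^+=A'z+(\phi_1,\ \eta\phi_1+\phi_2)^\top,
\end{equation}
where $A'$ is similar to $A$ and equals
\[
\begin{bmatrix}1-\delta-k-\eta k&k\\
\eta(g-q-k)-\eta^2k-q&1-g-h+\eta k\end{bmatrix}.
\]
We claim that $A'\ge0$. The second column is positive. If $q\le0$, then $A'_{21}=-q\ge0$ and $A'_{11}\ge1-h-k>0$. If $q>0$, then \eqref{eq:damped} gives $\sqrt g\ge\sqrt k+\sqrt q$, that is, $g-q-k\ge2\eta k$. Hence $A'_{21}\ge\eta^2k-q=0$ and
\[
A'_{11}=(1-g-h)+(g-q-k)-\eta k>0 .
\]
Now $\phi_1,\phi_2\le0$, and $z$ is bounded. Iterating \eqref{eq:z} from the infinite past gives $z(t_0)\le\0$. In the reversed case $\phi_1,\phi_2\ge0$, and $z(t_0)\ge\0$.
\end{proof}

We can now state the first half of the dichotomy.

\begin{theorem}\label{th:damped}
Consider \eqref{eq:model} under Assumption~\ref{ass}, with all communities damped.
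\begin{enumerate}
\item[(i)] Every trajectory satisfies $\limsup_{t\to\infty}a(t)\le\bar a$.
\item[(ii)] The AFE is GAS if and only if there is no ADE.
\item[(iii)] A trajectory that satisfies $a\ge\bar a$, $d\le\bar d$ and $x\ge\bar x$ at some time converges to the greatest equilibrium.
\item[(iv)] If $\rho(M(x^*))>1$, all $\delta_i<1$, and the ADE is unique, then it attracts every trajectory with $a(0)\ne\0$.
\end{enumerate}
\end{theorem}
\begin{proof}
On a complete trajectory, let $a^\wedge=\inf_ta(t)$ and $a^\vee=\sup_ta(t)$. Summing the opinion recursion gives $\mc X(a^\wedge)\le x(t)\le\mc X(a^\vee)$, and both bounds lie in $[x^*,x^\diamond]$. By Lemma~\ref{lem:comp},
\begin{equation}\label{eq:sandwich}
a^\vee\le\mc H(a^\vee),\qquad a^\wedge\ge\mc H(a^\wedge).
\end{equation}
So $a^\vee\le\bar a$ by \eqref{eq:sub}, which proves (i).

(ii) If $\bar a=\0$, the AFE is the only complete trajectory. The converse is clear.

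(iii) By (ii) we may assume $\bar a>\0$. Use \eqref{eq:z} in each community, with $(P,X)=((W\bar a)_i,\bar x_i)$. At the given time, $z_i\ge\0$ for all $i$ and $x\ge\bar x$. These inequalities make all forcing terms nonnegative, so they persist by induction. Thus $a(t)\ge\bar a$ from then on, and (i) gives convergence.

(iv) Let $v>\0$ be a left Perron vector of $M(x^*)$. There are $T$ and $\epsilon>0$ such that, if $a\le\epsilon\1$ on $[t-T,t]$, the state at time $t$ is close enough to the AFE to give $v^\top a(t+1)\ge v^\top a(t)$. Since also $a^+\ge(I-\Delta)a$, it follows that $\inf_tv^\top a(t)>0$.

Take a complete trajectory in the $\omega$-limit set. On it $x\ge x^*$ and
\[
s_i^+\ge\min\{1-\beta_i-\theta_i,\gamma_ix_i^*\}(1-\bar a_i)>0 .
\]
So $a^+\ge C(I+W)a$ for a constant $C>0$, and irreducibility gives $a^\wedge>\0$. A sufficiently small right Perron vector $v'>\0$ of $M(x^*)$ satisfies $v'\le a^\wedge$ and $\mc H(v')\ge v'$, because $\mc H$ has Jacobian $R(x^*)W$ at $\0$. By \eqref{eq:sandwich}, the iterates $\mc H^j(a^\wedge)$ decrease to a fixed point above $v'$, which must be $\bar a$. Hence $a^\wedge=a^\vee=\bar a$.
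\end{proof}

\begin{remark}
Take identical communities with $\beta=0.5$, $\gamma=\theta=0.4$, $\lambda=0.5$, $\xi=0.35$, $x^0=1/3$ and $\delta\le0.08$. They are damped, and the tests of \cite{source} leave global extinction undecided for all $\delta\in(0.005,0.08]$. By Theorem~\ref{th:damped}, for all admissible $W$ and $\tilde W$, the AFE is GAS exactly when
\[
\delta>\max_{0\le a\le1}\frac{0.5\,(0.1+0.7a)^2(1-a)}{1+1.25\,a\,(0.1+0.7a)}\approx0.0397 .
\]
\end{remark}

\section{Persistence Without an Adoption-Diffused Equilibrium}\label{sec:converse}
In this section we show that Theorem~\ref{th:damped}(i)--(ii) tolerate no violation of \eqref{eq:damped}. A community has \emph{constant opinion} $\chi$ if $x_i^0=\chi$, $\xi_i=0$, $\lambda_i=1/2$ and $\tilde W_{ii}=1$. Fix any rates that satisfy Assumption~\ref{ass}(ii) and violate \eqref{eq:damped} at some $\chi\in(0,1]$. Let $\mathsf F$ be a community with these rates and constant opinion $\chi$.

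Let $\mc C$ be the class of networks satisfying Assumption~\ref{ass} in which
\begin{itemize}
\item one community is $\mathsf F$ and all the others are damped;
\item $x^*=x^0$, $\rho(M(x^*))<1$, and the AFE is the only equilibrium.
\end{itemize}
\emph{Seeding} community $i$ means starting from the AFE with $(a_i,d_i)$ replaced by $(1,0)$. A network is \emph{$\varepsilon$-sustaining} if seeding some community gives
\[
\liminf_{t\to\infty}\frac1n\sum_{i=1}^na_i(t)\ge1-\varepsilon .
\]

\begin{theorem}\label{th:converse}
Fix $\mathsf F$ as above and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] The class $\mc C$ contains an $\varepsilon$-sustaining network.
\item[(ii)] If the parameters of $\mathsf F$ are rational, it is PSPACE-hard to distinguish, among networks in $\mc C$ with rational parameters, those that are $\varepsilon$-sustaining from those whose AFE is GAS.
\end{enumerate}
\end{theorem}

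We first build threshold gates and delays from damped communities. We then turn $\mathsf F$ into a detector that responds to a rising input but to no constant one. Finally, we use this detector to clock a computation.

A \emph{module} is a finite list of communities, each of which observes either one earlier member or an input signal $\mathbb Z\to[0,1]$. Its social links stay inside the module. In the final network, each input is the adoption of one community or the mean of two. The output is the adoption of the last member.

Statements about modules concern solutions defined on all of $\mathbb Z$. These solutions, with their inputs, form a compact set under pointwise convergence. This gives a \emph{window principle}: if a family of closed constraints implies an open condition on finitely many values, then finitely many of the constraints already imply it.

\subsection{Gates and delays}
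For $0<\zeta\le0.1$, the \emph{amplifier} $\mathsf A(\zeta)$ has constant opinion $1-\zeta$ and rates $\beta=\gamma=1-2\zeta$, $\theta=\zeta$, $\delta=\zeta^2$. Since $\delta=\theta(1-x)$, it is damped and $d$ is constant. Thus
\begin{equation}\label{eq:amp}
a^+=(1-\zeta^2)a+\kappa(\varrho-a)p,\qquad a\le\varrho<1,
\end{equation}
with $\kappa=(1-\zeta)(1-2\zeta)\ge0.72$ and $\varrho=\kappa/(\kappa+\zeta^2)\ge1-2\zeta^2$. The update is nondecreasing in $a$ and $p$. Choose $T_\zeta$ with $(1-\zeta^2)^{T_\zeta}\le\zeta$. Then:
\begin{enumerate}
\item[(A1)] $a(t)\le\zeta^{-2}\sup_{t'<t}p(t')$.
\item[(A2)] $a(t+j)\ge(1-\zeta^2)^{j-1}\kappa\varrho\,p(t)\ge p(t)/4$ for $1\le j\le\zeta^{-2}/2$.
\item[(A3)] If $p\ge y$ on $[t-T_\zeta,t-1]$, then
\[
a(t)\ge\frac{(1-\zeta)\kappa\varrho y}{\zeta^2+\kappa y}\ge\min\Big\{\frac14,\frac y{4\zeta^2}\Big\}.
\]
If $y\ge1/4$, the middle expression is at least $1-2\zeta$.
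\end{enumerate}

The next module detects an arbitrarily small excess over a threshold, even one that lasts only two steps.

\begin{lemma}\label{lem:gate}
Let $0<\tau_0<\tau_1<1$. There are an integer $D\ge1$ and $\nu_0\in(0,1)$ with the following property. For every $\nu\in(0,\nu_0]$ and integer $L\ge0$, there is a module of $L+O(1)$ damped communities, with inputs $v$ (signal) and $p$ (supply), whose output $y$ is that of an amplifier and satisfies:
\begin{enumerate}
\item[(i)] if $v(t-L)v(t-L+1)\ge\tau_1^2$ and $p(t)\ge\tau_1^2$, then $y\ge0.99$ on $[t+D,t+D+2]$;
\item[(ii)] if $v\le V\le\tau_0$ up to time $t-L$, then
\[
y(t)\le\frac{V+\nu}{400}\sup_{t'\le t}p(t')\le\frac1{200}\sup_{t'\le t}p(t').
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\zeta\le0.1$ so small that
\[
G_+:=(1-4\zeta)\zeta^4\tau_1^2>G_-:=\frac{\zeta^4(\tau_0+\zeta)^2}{(1-4\zeta)^2},
\]
and put $\nu_0=\zeta$. The module begins with an amplifier $\mathsf A(0.1)$ that observes $p$. Denote its adoption by $a_0$. Next come a reader, $L$ relays and $m$ multipliers, where $m$ is chosen below. All of these have $\beta=\gamma=\zeta$, $\theta=1-2\zeta$, $\delta=1-4\zeta$ and $x^0=\zeta\nu$.

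The reader observes $v$. Its only social neighbor is the first amplifier, and it has $\xi=\zeta$ and $\lambda=\zeta^2\nu/(0.9-\zeta\nu)$. Its opinion therefore obeys $x^+=\zeta(\nu+v)$. Each relay and multiplier has $\lambda=1$ and copies the opinion of its predecessor. The relays observe $v$. Multiplier $i$, whose adoption we call $a_i$, observes $a_{i-1}$ and has opinion
\[
x_i(t)=\zeta\big(\nu+v(t-L-i-1)\big).
\]
All these opinions are at most $2\zeta$. So $\theta(1-x)\ge\delta$, and the communities are damped.

For a multiplier, $d^+$ is a convex combination of three numbers that are at least $\delta$. Hence $s^+\ge\gamma xd\ge\zeta\delta x$, and
\[
a_i(t+1)\ge\delta\zeta^2x_i(t)x_i(t-1)a_{i-1}(t).
\]
In case (i), this gives $a_i(t+i+3)\ge G_+a_{i-1}(t+i+2)$, while $a_0(t+3)\ge\tau_1^2/4$ by (A2). Therefore
\begin{equation}\label{eq:high}
a_m(t+m+3)\ge G_+^m\tau_1^2/4 .
\end{equation}
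In case (ii), Lemma~\ref{lem:comp} and $H\le kg/(\delta h)$ show that each multiplier scales suprema up to time $t$ by at most $G_-(V+\nu)^2/(\tau_0+\zeta)^2\le G_-$. With (A1),
\begin{equation}\label{eq:low}
\sup_{t'\le t}a_m(t')\le100\,G_-^m\,\frac{V+\nu}{\tau_0}\sup_{t'\le t}p(t').
\end{equation}

It remains to amplify without losing this exponential gap. Fix $\zeta_1\le1/200$ so small that $Q=\zeta_1^{-2}/4$ satisfies
\[
\frac{\log4\,\log(1/G_+)}{\log Q}\le\frac12\log\frac{G_+}{G_-}.
\]
Let $y_0=G_+^m\tau_1^2/16$, and let $N$ be the least integer with $Q^Ny_0\ge1/4$. As $m\to\infty$, we have $N=O(m)$ and
\[
\zeta_1^{-2N}=4^NQ^N=O\big((G_+/G_-)^{m/2}G_+^{-m}\big).
\]
After the last multiplier, put one amplifier $\mathsf A(\zeta_2)$ with $2(N+1)T_{\zeta_1}+6\le\zeta_2^{-2}=O(m)$, and then $N+1$ copies of $\mathsf A(\zeta_1)$ in series.

By \eqref{eq:high} and (A2), $\mathsf A(\zeta_2)$ stays above $y_0$ for $(N+1)T_{\zeta_1}+3$ steps. By (A3), the next $N$ stages raise this level to $1/4$, and the last one to $0.99$. This proves (i), with $D=m+4+(N+1)T_{\zeta_1}$. By \eqref{eq:low} and (A1), the total gain in case (ii) is $O(m(G_-/G_+)^{m/2})(V+\nu)$. So (ii) holds for a large $m$ that does not depend on $\nu$ or $L$.
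\end{proof}

We call this module a \emph{gate}. Unless stated otherwise, $\nu=\nu_0$, $L=0$ and $p=v$. In that case the supply condition in (i) follows from the signal condition. We call a signal $v$
\begin{itemize}
\item \emph{off} at $t$ if $v(t)\le0.01$;
\item \emph{active} at $t$ if $v(t)>0.1$, and \emph{inactive} otherwise;
\item \emph{on} at $t$ if $v(t)\ge0.9$ and $v(t+1)\ge0.9$.
\end{itemize}
The gates $\gOR$ and $\gAND$ act on the mean of two signals, with thresholds $(\tau_0,\tau_1)=(0.1,0.4)$ and $(0.55,0.9)$. The sensitive gate $\gSENS$ has thresholds $(0.01,0.05)$. It acts on the output $v$ of an amplifier, which satisfies $v^+\ge0.99v$. Lemma~\ref{lem:gate} and the window principle give a constant $T_g$, larger than the three latencies $D$, such that:
\begin{enumerate}
\item[(G1)] The output is on at $t+D$ and $t+D+1$ if, at time $t$, one input is on ($\gOR$), both are on ($\gAND$), or the input is active ($\gSENS$).
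\item[(G2)] The output is off at $t$ unless, at some time in $[t-T_g,t]$, one input is active ($\gOR$), both are active ($\gAND$), or the input is not off ($\gSENS$).
\end{enumerate}

The social layer provides long delays with bounded timing error. Let $D$ be the latency of $\gOR$, and let $\ell\ge\ell_0:=D^2+D$. Define $v\langle\ell\rangle$ as the output of the gate with the thresholds of $\gOR$, signal $v$ and $L=\ell-D$. Its supply is obtained by passing $v$ through $j=\lfloor L/D\rfloor\ge D$ gates $\gOR$ in series, each with two equal inputs. If $v$ is on at $t$, then by (G1) the supply is on throughout $[t+jD,t+jD+j]$, which contains $t+L$. The relays only shift the signal. Hence:
\begin{enumerate}
\item[(G3)] $v\langle\ell\rangle$ is on at $t$ if $v$ is on at $t-\ell$. It is off at $t$ unless $v$ is active within $T_g$ of $t-\ell$.
\end{enumerate}

Now consider a formula of depth $j$, with binary operations $\vee,\wedge$ and leaves $v\langle\ell\rangle$. We realize it with gates, shortening the delay at each leaf by the sum of the latencies above it. If $w\ge(j+1)T_g$ and all $\ell\ge\ell_0+w$, then (G1)--(G3) give:
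\begin{enumerate}
\item[(F1)] The output is on at $t$ if the formula is true when each leaf is read as ``$v$ is on at $t-\ell$''.
\item[(F2)] The output is off at $t$ unless the formula is true when each leaf is read as ``$v$ is active within $w$ of $t-\ell$''.
\end{enumerate}

\subsection{Detecting a rising input}
The next lemma is the only place where the violation of \eqref{eq:damped} is used.

\begin{lemma}\label{lem:over}
For the community $\mathsf F$, there are $H(1,\chi)<\tau_0<\tau_1<1$, $\epsilon\in(0,\delta)$ and an integer $T_F$ such that:
\begin{enumerate}
\item[(i)] if $p\le\epsilon$ at all times before $t$, or $p\ge1-\epsilon$ at all times before $t$, then $a(t)\le\tau_0$;
\item[(ii)] if $p\le\epsilon$ before $t$ and $p\ge1-\epsilon$ on $[t+1,t+T_F]$, then $a(t')a(t'+1)\ge\tau_1^2$ for some $t'\in[t,t+T_F]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use \eqref{eq:rates} and \eqref{eq:A} with $(P,X)=(1,\chi)$. The violation of \eqref{eq:damped} gives
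\begin{equation}\label{eq:viol}
q>0,\qquad A_{11}-A_{22}=g-q-k<2\sqrt{kq}.
\end{equation}
First let $p=0$ for $t<0$, $p(0)=p_0\in[0,1]$, and $p=1$ for $t>0$. We claim that
\begin{equation}\label{eq:claim}
a(t)a(t+1)>(a^\circ)^2\quad\text{for some }t\ge1 .
\end{equation}
The deviation from $(a^\circ,d^\circ)$ at time $0$ is $z_0=-a^\circ(1,q/(g+h))^\top$. Since the update is affine in $p$, the deviation at time $t\ge1$ is
\begin{equation}\label{eq:dev}
A^{t-1}\big((1-p_0)I+p_0A\big)z_0 .
\end{equation}

Suppose that $A$ has a nonreal eigenvalue $\mu$. Then \eqref{eq:dev} is nonzero. As $A_{12}\ne0$, we get $a(t)-a^\circ=\operatorname{Re}(C\mu^t)$ with $C\ne0$, and
\[
a(t)a(t+1)-(a^\circ)^2=a^\circ\operatorname{Re}\big(C(1+\mu)\mu^t\big)+O(|\mu|^{2t}).
\]
After division by $|\mu|^t$, the first term on the right is bounded, with time average zero and positive mean square. Its limit superior is therefore positive. Since $|\mu|<1$, \eqref{eq:claim} follows.

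Suppose that the eigenvalues $\mu_1\ge\mu_2$ are real. Then $(A_{22}-A_{11})^2\ge4kq$, and \eqref{eq:viol} forces $A_{22}-A_{11}\ge2\sqrt{kq}$. The quadratic formula gives $\mu_2\ge A_{11}$. Moreover, $-A_{11}=\delta+k-1$ is at most $k$ and less than $q$, so $A_{11}>-\sqrt{kq}$. Thus $A$ has positive trace, and $-\mu_1<\mu_2\le\mu_1$. The first coordinate of $A^tz_0$ equals
\[
-a^\circ\mu_2^t+a^\circ\Big(\mu_2-A_{11}+\frac{kq}{g+h}\Big)\sum_{i=0}^{t-1}\mu_1^i\mu_2^{t-1-i}.
\]
The bracket is positive. For large $t$, the sum is positive and of larger order than $|\mu_2|^t$. By \eqref{eq:dev}, $a(t)>a^\circ$ for all large $t$, which proves \eqref{eq:claim}.

By compactness in $p_0$, there are $T_F$ and $\tau_1\in(a^\circ,1)$ such that $\max_{1\le t\le T_F}a(t)a(t+1)>\tau_1^2$ for all $p_0$. Take $\tau_0\in(a^\circ,\tau_1)$. Both statements now hold for $\epsilon=0$ with strict conclusions. By compactness of the set of solutions, they hold for small $\epsilon>0$.
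\end{proof}

To use this overshoot, we must drive $\mathsf F$ from almost $0$ to almost $1$ with at most one intermediate value.

\begin{lemma}\label{lem:edge}
There is $T_1$, depending only on $\mathsf F$, with the following property. For every $T_0$, there are $T_e$ and a module $e=\gEDGE(v)$, made of $\mathsf F$ and damped communities, such that:
\begin{enumerate}
\item[(i)] $e$ is off at $t$ if $v$ is inactive throughout $[t-T_e,t]$, or on throughout $[t-T_e,t]$;
\item[(ii)] if $v$ is inactive throughout $[t-T_e,t]$ and on at some time in $[t,t+T_0]$, there is $t'\in[t,t+T_e]$ such that $e$ is off throughout $[t,t']$ and on at some time in $[t',t'+T_1]$;
\item[(iii)] $e$ is off in every constant solution;
\item[(iv)] if $v$ is never active, then $\sup e\le\sup v/200$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the constants of Lemma~\ref{lem:over}. For a large integer $N$, put $\zeta=2^{-4N}$ and $j=\lceil\log_2(12N^2)\rceil$. The module connects in series:
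\begin{itemize}
\item $j+1$ gates with the thresholds of $\gOR$ and $\nu\le2^{-2^j}$, whose final output we call $a_0$;
\item $N$ amplifiers $\mathsf A(\zeta)$, with adoptions $a_1,\dots,a_N$;
\item the community $\mathsf F$;
\item a gate with thresholds $(\tau_0,\tau_1)$ and latency $D_F$.
\end{itemize}
Let $T_1=T_F+D_F$. In a constant solution $a_{\mathsf F}\le H(1,\chi)<\tau_0$, which gives (iii).

Suppose that $v\le V\le0.1$ up to time $0$. By Lemma~\ref{lem:gate}(ii) and induction, the output of gate $i\le j$ is at most $\min\{V,2^{-2^i}\}$ up to time $0$. So $a_0\le2^{-2^j}V\le\zeta^{2N+1}V$ there, and (A1) gives
\begin{equation}\label{eq:quiet}
a_i(t)\le\zeta V\qquad(0\le i\le N,\ t\le0).
\end{equation}
For large $N$ we have $2\zeta\le\epsilon<\delta$. Then $a_{\mathsf F}\le\tau_0$ up to time $0$ by Lemma~\ref{lem:over}(i), and also $a_{\mathsf F}\le\zeta V/\delta\le V$. Hence $e(0)\le V/200$, which proves (iv).

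If instead $v$ is on at all times up to $0$, then so is $a_0$, and (A3) gives $a_N\ge1-2\zeta$ up to time $0$. Again $e(0)\le1/200$. The window principle now gives (i).

For (ii), let $v$ be inactive up to time $0$ and on at some time in $[0,T_0]$. Then $a_0(t_*)\ge0.9$ for some $t_*$ with $0\le t_*=O(\log N)$. We compare the amplifiers with the ideal chain
\[
\tilde a_i^+=\tilde a_i+(1-\tilde a_i)\tilde a_{i-1},\quad\tilde a_i(0)=0,\quad 1\le i\le N,
\]
where $\tilde a_0=a_0$. This update is $2$-Lipschitz in the maximum norm, and differs from \eqref{eq:amp} by at most $4\zeta$. With \eqref{eq:quiet},
\begin{equation}\label{eq:err}
|a_N(t)-\tilde a_N(t)|\le5\cdot2^t\zeta\le5\cdot2^{-N}\quad(0\le t\le3N).
\end{equation}
The variables $Y_i=-\log(1-\tilde a_i)$ obey $Y_i^+=Y_i+Y_{i-1}$. Thus $Y_N$ is nondecreasing, vanishes before time $N$, and satisfies
\[
Y_N(N+t)=\sum_{i=0}^t\binom{N-1+t-i}{t-i}Y_0(i).
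\]
Comparing coefficients gives
\[
Y_N(N+t+1)\ge\frac N{t+1}\,Y_N(N+t).
\]
Let $t'$ be the first time at which $Y_N>\epsilon/2$. Since $Y_N(N+t_*)\ge Y_0(t_*)>1$, we have $N\le t'\le N+t_*$. Therefore $Y_N(t'+1)\ge N\epsilon/(2t_*+2)$, which tends to infinity with $N$, uniformly in $v$.

For large $N$, \eqref{eq:quiet} and \eqref{eq:err} now show that $a_N\le\epsilon$ before $t'$ and $a_N\ge1-\epsilon$ on $[t'+1,t'+T_F]$. By Lemmas~\ref{lem:gate} and~\ref{lem:over}, $e\le1/200$ up to $t'$, and $e(t),e(t+1)\ge0.99$ for some $t\in[t',t'+T_1]$. Since $t'\le2N$, the window principle gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:converse}}
\emph{Step 1: a Boolean map.}
Fix a deterministic polynomial-space machine that decides a PSPACE-complete language, and an input word. A \emph{state} $\sigma\in\{0,1\}^m$ consists of a leading bit, a cell-by-cell encoding of a configuration, and a counter whose range exceeds the running time. The state $\sigma_0$ has leading bit $1$, the initial configuration and counter zero.

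Define a partial map $f$ on states. If the counter is not maximal, $f$ increments it, sets the leading bit to $1$, and applies the local rule of the machine. This rule fixes halting configurations and is extended arbitrarily to invalid cells. If the counter is maximal, $f$ returns $\sigma_0$ when some cell carries the accepting state, and is undefined otherwise. Every cycle of $f$ passes through $\sigma_0$. So $\sigma_j=f^j(\sigma_0)$ is defined for all $j$ if the word is accepted, and $f$ has no cycle if it is rejected.

A \emph{literal} is a pair $\pi=(i,0)$ or $(i,1)$, and we identify a state with its set of $m$ literals. The domain and the output bits of $f$ have formulas of depth $O(\log m)$. Push all negations to the leaves, and take the conjunction with $\bigwedge_i((i,0)\vee(i,1))$. This gives monotone formulas $\psi_\pi$ in the literals, of depth $O(\log m)$, with two properties. First, $\psi_\pi$ is false on any set that lacks both literals of some bit. Second, it is true on a state $\sigma$ exactly when $f(\sigma)$ is defined and contains $\pi$.

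\smallskip
\emph{Step 2: the network.}
Put $T_2=T_1+2T_g$, and take $\gEDGE$ with $T_0=T_2+2T_g+1$. Choose an integer $w\ge10\max\{T_0,T_e,\ell_0,60\}$, and put
\[
L=100w,\qquad v^{[K]}=\bigvee\nolimits_{|i|\le K}v\langle L+i\rangle .
\]
Each literal has a signal $r_\pi$, called its \emph{rail}. The \emph{clock} is $c=r_{(1,1)}$. Let $S$ be the adoption of a seed community, described below. We connect the modules by
\begin{align*}
\hat r_\pi&=\gSENS(r_\pi),\qquad y_\pi=\psi_\pi\big((r_{\pi'}^{[2w]})_{\pi'}\big),\\
b&=\bigvee_{i=w}^{8w}c\langle L+i\rangle\ \vee\ \bigvee_{i=1}^m\Big(\hat r_{(i,0)}^{[12w]}\wedge\hat r_{(i,1)}^{[12w]}\Big),\\
v&=\gOR(c\langle L\rangle,b),\qquad e=\gEDGE(v),\\
r_\pi&=\begin{cases}\gOR\big(S,\gAND(e,y_\pi)\big),&\pi\in\sigma_0,\\ \gAND(e,y_\pi),&\pi\notin\sigma_0.\end{cases}
\end{align*}
The signal $b$ silences $e$ by holding $v$ on. It does so just after each return of the clock, and whenever the two rails of a bit conflict.

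We also add \emph{followers}: amplifiers $\mathsf A(\zeta)$ with $\zeta\le\varepsilon/4$ that observe $c^{[51w]}$. We take enough of them to make up a fraction at least $1-\varepsilon/2$ of all communities. All the formulas have depth $O(\log(mw))$, so (F1)--(F2) hold when $w$ is a large constant multiple of $m$.

Call $S$, $e$ and the outputs of the gates outside $\gEDGE$ \emph{wires}. Every other community is a bounded number of observation links downstream of a wire or of the mean of two. Let $K_0\ge1$ bound the products of $1/\delta_i$ along these paths. It does not depend on the input word. The seed has constant opinion $1/2$ and rates $\gamma=\theta=1/4$, $\delta=1/20$ and $\beta\le1/(1000K_0)$. It is damped, and it observes all $n$ communities with equal weights.

Following observation links from any community leads to a rail, and then through $e$, $v$, $c\langle L\rangle$ and $c$ to the seed. So $W$ is irreducible. The rest of Assumption~\ref{ass}, and $x^*=x^0$, hold by construction. The community parameters come from a finite list that does not depend on the word, and those of the damped communities can be chosen rational. For rational $\mathsf F$, the network is thus computable in polynomial time.

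\smallskip
\emph{Step 3: the network belongs to $\mc C$.}
Call $t$ a \emph{tick} if $e$ and some $y_\pi$ are both active at $t$. We claim that a complete trajectory without ticks is the AFE.

On any complete trajectory,
\begin{equation}\label{eq:lin}
\sup a_i\le(\beta_i/\delta_i)\sup p_i,
\end{equation}
so $S$ is never active. Without ticks, the signal of each gate $\gAND(e,y_\pi)$ never exceeds its lower threshold. Following the connections from the rails, the same holds for every gate outside $\gEDGE$, and $v$ is never active.

Let $U$ be the largest supremum of a wire. By Lemmas~\ref{lem:gate}(ii) and~\ref{lem:edge}(iv), every wire other than $S$ is at most $U/200$. By \eqref{eq:lin}, every adoption is at most $K_0U$, and hence $S\le U/50$. So $U=0$, which proves the claim. By Lemma~\ref{lem:edge}(iii), an equilibrium has no ticks. Thus the AFE is the only equilibrium.

Suppose that $\rho(M(x^*))\ge1$. A right Perron vector $z>\0$ then satisfies $z\le R(x^*)Wz$. In a gate or in $\gEDGE$, the observation links from the supply or input to the output form a chain. The product of the entries $R_{ii}(x^*)$ along this chain is the slope at zero of the steady-state response of the module. By the same two lemmas, it is at most $1/200$. Also $R_{ii}(x^*)\le\beta_i/\delta_i$. The estimates just made for the suprema therefore apply to $z$, and give $z=\0$. This contradiction shows that $\rho(M(x^*))<1$.

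\smallskip
\emph{Step 4: if the word is rejected, the AFE is GAS.}
By Step~3, it suffices to show that a complete trajectory with a tick yields a cycle of $f$. Let $t$ be a tick.

No bit has both rails active within $11w$ of $t-L$, even at different times. Otherwise, (G1) for $\gSENS$ and (F1) would make $b$ on throughout $[t-w/2,t]$. Then $v$ would be on throughout $[t-T_e,t]$, and $e$ would be off at $t$.

Let $\sigma(t)$ be the set of literals whose rails are active within $3w$ of $t-L$. If $y_\pi$ is active at $t$, then $\psi_\pi$ is true on $\sigma(t)$ by (F2). So $\sigma(t)$ is a state, $f(\sigma(t))$ is defined, and
\begin{equation}\label{eq:next}
y_\pi\text{ active at }t\quad\Longrightarrow\quad\pi\in f(\sigma(t)).
\end{equation}
The absence of conflicts also shows that $\sigma(t')=\sigma(t)$ for every tick $t'$ with $|t'-t|\le8w$.

For each $\pi\in\sigma(t)$, property (G2) and the inactivity of $S$ give a tick $t_\pi$, within $4w$ of $t-L$, at which $y_\pi$ is active. These ticks are within $8w$ of each other, so they share one state $\sigma'$. By \eqref{eq:next}, $\sigma(t)=f(\sigma')$. Thus the state of every tick is the image of the state of an earlier tick. Since there are finitely many states, $f$ has a cycle.

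\smallskip
\emph{Step 5: if the word is accepted, the network is $\varepsilon$-sustaining.}
Seed $S$ at time $0$, and extend the trajectory to $t<0$ by the AFE. All equations other than those of the seed then hold on $\mathbb Z$, so the module properties apply. The signal $S$ is on at $0$. It is active only in $[0,60]$, because $S(t)\le0.95^t+0.02$.

We construct times $0=t_0<t_1<\cdots$ with $|t_{i+1}-t_i-L|\le w$, such that for each $j$:
\begin{enumerate}
\item[(a)] up to time $t_j+20w$, each $r_\pi$ is off outside the intervals $[t_i,t_i+5w]$ with $i\le j$ and $\pi\in\sigma_i$;
\item[(b)] if $\pi\in\sigma_j$, then $r_\pi$ is on at some time in $[t_j,t_j+T_2]$.
\end{enumerate}
For $j=0$, this follows from (G1)--(G2), since all $y_\pi$ are off before time $L-3w$.

Assume (a) and (b) for $j$, and put $\bar t=t_j+L$. By (a) and (F2), the $y_\pi$ are off from $t_j+10w$ until just before $\bar t-3w$. So (a) extends to all times before $\bar t-3w$. Because of the delays, this determines the following facts up to time $\bar t+80w$.

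By (F2), $y_\pi$ is off outside the intervals $t_i+L+[-3w,8w]$ with $i\le j$ and $\pi\in\sigma_{i+1}$. By (b) and (F1), it is on throughout $[\bar t-w,\bar t+w]$ if $\pi\in\sigma_{j+1}$.

The signal $\hat r_\pi$ is off outside the intervals $[t_i,t_i+6w]$ with $\pi\in\sigma_i$, at all times before $\bar t-3w$. So the conflict terms of $b$ are false in the reading (F2). Hence $v$ is off outside the intervals $t_i+L+[-T_g,15w]$. On the other hand, $(1,1)\in\sigma_j$, so (b) applies to $c$. Through $c\langle L\rangle$, the signal $v$ is on at some time in $[\bar t,\bar t+T_2+T_g]$. Through $b$, it is on throughout $[\bar t+2w,\bar t+8w]$.

Apply Lemma~\ref{lem:edge}(ii) at time $\bar t-T_g-1$, and let $t_{j+1}$ be the resulting $t'$. Then $e$ is on at some time in
\[
[t_{j+1},t_{j+1}+T_1]\subseteq[\bar t-w,\bar t+w],
\]
and (G1) gives (b) for $j+1$. By Lemma~\ref{lem:edge}(i)--(ii), $e$ is off throughout $[\bar t-3w,t_{j+1}]$ and $[\bar t+3w,\bar t+8w]$. So all ticks in $[t_j+10w,\bar t+80w]$ lie in $[t_{j+1},\bar t+3w]$, and (G2) gives (a) for $j+1$.

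The clock is therefore on at infinitely many times, with gaps of at most $102w$. By (F1), $c^{[51w]}$ is on at all large times. By (A3), every follower eventually stays above $1-\varepsilon/2$, so the average adoption eventually stays above $(1-\varepsilon/2)^2\ge1-\varepsilon$.

Steps 2--5 prove (ii). The construction needs rationality only to be computable, so any accepted word gives (i). \hfill$\square$

\begin{remark}
The networks in Theorem~\ref{th:converse} are large, directed and specially designed. The theorem shows that \eqref{eq:damped} is the weakest condition on the rates and opinions of individual communities under which Theorem~\ref{th:damped}(ii) holds on all networks. It does not say that every network with an undamped community behaves in this way.
\end{remark}

\section{Consequences for the Control Problems}\label{sec:control}
The policies of \cite{source} act on predispositions, adoption rates or abandonment rates, under a budget $\1^\top u(t)\le C$. Dissatisfaction reduction replaces $\delta_i$ by $\delta_i(1-u_i(t))$, with $u_i(t)\in[0,1]$. We call an intervention \emph{temporary} if it stops after finitely many steps. For damped networks, the next result identifies the best outcome of such an intervention.

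\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{th:damped}, every temporary intervention gives $\limsup_ta(t)\le\bar a$. If moreover all $\xi_i>0$, $a(0)\ne\0$ and $C\ge n$, then a temporary dissatisfaction reduction gives $a(t)\to\bar a$.
\end{corollary}
\begin{proof}
The bound is Theorem~\ref{th:damped}(i), so we may assume $\bar a>\0$. Under $u=\1$, the vector $a(t)$ is nondecreasing. It tends to some $a^\infty\ne\0$, and $x(t)\to\mc X(a^\infty)>\0$. If $(Wa^\infty)_i>0$, then $s_i\to0$, and $s_i^+\ge\gamma_ix_id_i$ gives $d_i\to0$. Thus $a_i^\infty=1$. By irreducibility, the state tends to $(\1,\0,x^\diamond)$.

We have $\bar a<\1$, $\bar d>\0$ and $x^\diamond-\bar x\ge\Xi W(\1-\bar a)>\0$. So the inequalities of Theorem~\ref{th:damped}(iii) hold at some finite time, and the intervention can stop then.
\end{proof}

\begin{remark}
The predictive controller of \cite{source} tracks the ADE of a constant policy under which $\rho(M(x^*))>1$. For a network in $\mc C$ and a sufficiently small budget, continuity shows that no such policy exists. The controller then has no target, although the network may be $\varepsilon$-sustaining at no running cost. By Theorem~\ref{th:converse}(ii), no polynomial-time test can recognize these networks unless $\mathrm P=\mathrm{PSPACE}$.
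\end{remark}

\section{Conclusion}
We identified the exact condition on individual communities under which equilibria decide the persistence of adoption on every network. When \eqref{eq:damped} holds throughout the network, a monotone fixed-point problem determines both extinction and the ceiling for long-run adoption. When it fails in one community, there are networks in which adoption stays nearly complete without any adoption-diffused equilibrium, and global extinction is PSPACE-hard to decide.

It remains open how small such networks can be, and whether structural restrictions such as symmetric layers make persistence tractable beyond \eqref{eq:damped}. It would also be useful to know on which side of \eqref{eq:damped} rates estimated from data fall.

\end{document}
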